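# Bayesian Networks and Entanglement: Sharp Wasserstein Rates from Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network whose kernels are Lipschitz in Wasserstein distance can be learned much faster than an arbitrary distribution. Bartl and Eckstein bounded the risk in terms of a local dimension, for graphs without colliders, and asked whether their rate is sharp. We determine the minimax risk up to constant factors, logarithms included, for every directed acyclic graph and all node dimensions. The local dimension gives the right exponent for nodes of dimension at least two, with or without colliders. For scalar nodes the exponent depends on a minimum cut among all the ancestors. For example, a scalar Markov chain of length $m\ge3$ has minimax risk of order $n^{-(m-1)/(3m-4)}$. The proofs measure how tight the splitting of a joint transport cost into a marginal cost and an *entanglement* term can be inside a network.

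## 1 Introduction

Learning a distribution on $[0,1]^d$, $d\ge3$, from $n$ samples incurs a worst-case Wasserstein error of order $n^{-1/d}$. Graphical structure is a standard way around this rate. Bartl and Eckstein (2025) showed that conditional independence alone often does not help, but that it does once the kernels are Wasserstein-Lipschitz. If node $k$ has dimension $d_k$ and its parents have total dimension $p_k$, they obtain the rate $n^{-1/d_{\rm loc}}$, up to a logarithm, where
$$d_{\rm loc}=\max_k\big(p_k+\max\{d_k,2\}\big).$$

Their theorem requires every parent set to be fully connected. They leave its sharpness open, even for two nodes of dimension three.

We settle this question for all graphs. Our starting point is the decomposition that Koç et al. (2025) used to analyze domain adaptation: a joint Wasserstein distance is at most a marginal distance plus an average distance between conditionals, which they call entanglement. We treat each node as an adaptation problem. The observed parent–child pairs are the labeled source, and the network already fitted to the ancestors is the unlabeled target. Transferring labels along an optimal plan creates a bias that entanglement controls.

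For the sampling noise the entanglement bound can be loose, because errors at nearby parent values cancel. They fail to cancel when nearby parent values come from distant ancestor values. We show that cuts in the graph limit how far this can happen, and that flows attain the limit.

## 2 Related Work

Wasserstein rates without graphical structure are given by Fournier and Guillin (2015) and Singh and Póczos (2018), and for smooth densities by Niles-Weed and Berthet (2022). Ding et al. (2021) study subadditivity of divergences on Bayesian networks. Vandermeulen et al. (2024) study density estimation under graphical constraints.

The closest work is Bartl and Eckstein (2025, Theorem 1.3), which builds on the adapted Wasserstein estimates of Backhoff et al. (2022). It handles colliders by adding edges, which can increase $d_{\rm loc}$ without bound. Their sharpness result concerns a smaller class, with kernels that are Lipschitz in total variation in both directions.

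Several of our tools are borrowed. Sequential couplings go back at least to Rüschendorf (1985) and Marton (1986), and transporting labels is standard in domain adaptation (Courty et al., 2017). Our logarithms come from the planar matching phenomenon of Ajtai et al. (1984). We treat them with the Fourier method of Bobkov and Ledoux (2021) and the Lipschitz truncation argument of Ambrosio et al. (2019). The cut and flow arguments are in the spirit of cut-set bounds and time-expanded networks.

**Notation.** We write $|\cdot|$ for the $\ell_1$ norm. For a measure $\nu$ and a kernel $K$, $\nu\otimes K$ is their joint law. For dyadic $r\le1$, $[x]_r$ rounds each coordinate down to the *$r$-grid* $\{0,r,\dots,1-r\}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the graph, the node dimensions and the Lipschitz constant.

## 3 Entanglement in Bayesian Networks

Let $G$ be a directed acyclic graph on the topologically sorted nodes $1,\dots,m$. Node $k$ carries $X_k\in[0,1]^{d_k}$. For a set $S$ of nodes, put $d(S)=\sum_{j\in S}d_j$, and let $\mathrm{pa}(S)$ be the set of parents of its members. When $k$ is fixed, $A$ denotes its strict ancestors, $P$ its parents, and $p=p_k=d(P)$.

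**Optimal Transport.** Let $W$ be the 1-Wasserstein distance for $|\cdot|$. This cost is additive over nodes, which gives the following bound.

**Lemma 3.1** (Koç et al., 2025, Lemma 3.2). *For every coupling $\gamma$ of $\nu$ and $\nu'$,*
$$W(\nu\otimes K,\nu'\otimes K')\le\int|x-x'|\,d\gamma+\int W\big(K(x),K'(x')\big)\,d\gamma .$$

The last term is the *entanglement* of $\gamma$. The lemma is stated there for optimal $\gamma$. Its proof, which draws $(x,x')\sim\gamma$ and then couples the conditionals optimally, works for any $\gamma$.

### 3.1 Kernel Assumptions

**Assumption 3.1** (Lipschitz Kernels). The law factorizes as $\mu(dx)=\prod_kK_k(dx_k\mid x_{\mathrm{pa}(k)})$, and $W(K_k(x),K_k(x'))\le L|x-x'|$ for all $k,x,x'$.

Given independent samples $X^1,\dots,X^n\sim\mu$, the minimax risk is
$$R_n=\inf_{\hat\mu}\sup_\mu\mathbb E\,W(\hat\mu,\mu),$$
where $\mu$ ranges over the laws satisfying Assumption 3.1. Our results hold for every $L>0$, so the choice of norm does not affect the rates.

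### 3.2 Bounds on Minimax Risk

**Definition 3.1.** For $B\subseteq A$, let $\partial B=\mathrm{pa}(B\cup\{k\})\setminus B$. The *cut ratio* of node $k$ is
$$\theta_k=\max_{\emptyset\ne B\subseteq A}\frac{p-d(\partial B)}{d(B)},\tag{1}$$
with $\theta_k=0$ for a root.

Since $P\subseteq B\cup\partial B$, we have $\theta_k\le1$. Taking $B=A$ shows that $\theta_k>0$ for every non-root.

**Definition 3.2.** The *effective dimension* of node $k$ is
$$D_k=p_k+\max\{d_k,\,2-\theta_k\}.$$
The node is *planar* in either of two cases:

- $d_k=2$ and $\theta_k<1$;
- $d_k=1$, $k$ is not a root, and every maximizer in (1) has $d(B)=1$.

Put $\kappa_k=1$ for planar nodes and $\kappa_k=0$ otherwise.

In the scalar planar case, let $B=\{j\}$ be a maximizer. Then $\theta_k$ is a positive integer, so $\theta_k=1$ and $B\cup\partial B=P$. Thus $j$ is a scalar parent of $k$ with $\mathrm{pa}(j)\subseteq P$. We call it the *distinguished parent*.

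**Theorem 3.1.** *For every $G$, all node dimensions, every $L>0$ and all $n\ge3$,*
$$R_n\asymp\rho_n:=\max_k\left(\frac{(\log n)^{\kappa_k}}{n}\right)^{1/D_k}.$$

Comparing $D_k$ with the terms of $d_{\rm loc}$ answers the sharpness question.

**Corollary 3.1.** *The minimax exponent equals $1/d_{\rm loc}$ if and only if the maximum defining $d_{\rm loc}$ is attained at a root or at a node with $d_k\ge2$. Otherwise it is strictly larger.*

### 3.3 Transport Estimator

Let $h$ be the smallest dyadic number with $h\ge\rho_n$, and put $\Lambda=L+\max_kd_k$. Call a kernel between $h$-grids *admissible* if it is $\Lambda$-Lipschitz in $W$. For $k=1,\dots,m$, construct $\hat K_k$ in three steps.

1. **Align the marginals.** Let $\nu$ be the law of $X_A$ under the kernels $\hat K_j$, $j\in A$. Compute an optimal plan $\pi(x,i)$ between $\nu_P$ and the points $X_P^i$, each of mass $1/n$. Where $\nu_P(x)=0$, let $\pi(\cdot\mid x)$ be uniform.
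2. **Transfer the labels.** With $Y_i=[X_k^i]_h$, put $\tilde K(x)=\sum_i\pi(i\mid x)\delta_{Y_i}$.
3. **Project.** Let $\hat K_k$ minimize $W(\nu\otimes K,\nu\otimes\tilde K)$ over admissible $K$.

For a root, the parent space is a single point. The output $\hat\mu$ is the network with kernels $\hat K_k$. For a fixed graph and fixed dimensions, Steps 1 and 3 are linear programs of size polynomial in $n$.

## 4 Analysis of Entanglement

Complete proofs of the statements in this section are in Appendix B.

### 4.1 Bias of Label Transfer

At node $k$, the objects $\nu$ and $\pi$ depend only on $(X_A^i)_{i\le n}$. Given these data, the $Y_i$ are independent, and $Y_i$ has law $M_i$, the rounding of $K_k(X_P^i)$. Define
$$K^\circ(x)=\sum_i\pi(i\mid x)M_i,\qquad N_k=W(\nu\otimes\tilde K,\nu\otimes K^\circ).$$

**Lemma 4.1.** $\mathbb E\,W(\hat\mu,\mu)\le C\big(h+\sum_k\mathbb EN_k\big)$.

*Proof Sketch.* The bias at a node is at most the entanglement of $\pi$. Assumption 3.1 bounds this by the marginal cost, which is controlled by the errors at the ancestors.

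### 4.2 Effect of Cuts

**Lemma 4.2.** $\mathbb EN_k\le C\Big(h+\sqrt{(\log n)^{\kappa_k}h^{2-D_k}/n}\Big)$.

*Proof Sketch.* We couple the ancestors to a copy in which $B$ is rounded to scale $r$. The copy moves by $O(r)$, and it effectively distinguishes only $h^{-d(\partial B)}r^{-d(B)}$ groups of observations. For a maximizer of (1), this count drops below the number $h^{-p}$ of parent cells once $r>h^{\theta_k}$. We then chain over $r$.

Since $h\ge\rho_n$, the right side is at most $Ch$. With Lemma 4.1, this proves the upper bound in Theorem 3.1.

### 4.3 Effect of Flows

For the lower bound we build ancestors that hold nearby parent values far apart, so that Lemma 3.1 becomes tight. Here $h$ is a free parameter.

**Lemma 4.3.** *Fix $k$ and integers $0\le q_0\le q$ with $q\ge1$. For an integer $M\ge2$, put $h=(2M)^{-q}$ and $r=(2M)^{-q_0}$. Constants may depend on $q$ but not on $M$.*

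*(a) If $q_0/q\ge\theta_k$, there is an $L$-Lipschitz network on $A$ in which $X_A$ is a function of a uniform variable $\omega$ on a set $\Omega$, with $|\Omega|\asymp h^{-p}$. Distinct values of $\omega$ give values of $X_P$ at distance at least $ch$, and values of $X_A$ at distance at least $cr$.*

*(b) Let $k$ be scalar and planar with distinguished parent $j$, and let $q_0=d(A)$, $q=q_0+1$. Then the same holds with $|\Omega|\asymp h^{1-p}/r$, except that $X_j$ has an added term $c_1rU$. Here $U$ is independent and uniform on $[0,1]$, and the separations hold whatever the values of $U$.*

*Proof Sketch.* Each ancestor draws random leading digits. A Lipschitz kernel can copy a digit to any equally or less significant position. Menger's theorem routes enough digits to fill the positions of the parents.

**Lemma 4.4.** *For every $k$, $R_n\ge c\big((\log n)^{\kappa_k}/n\big)^{1/D_k}$.*

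*Proof Sketch.* We perturb $K_k$ separately for each $\omega$ and apply Assouad's argument. Planar nodes admit perturbations at logarithmically many scales.

Lemma 4.4 is the lower bound in Theorem 3.1.

## 5 Examples

| Network | Bartl–Eckstein bound | Order of $R_n$ |
|---|---|---|
| $1\to2$ with $d_1=d_2=3$ | $n^{-1/6}$ | $n^{-1/6}$ |
| Scalar chain, length 3 | $n^{-1/3}$ | $n^{-2/5}$ |
| Scalar rooted tree, depth $t\ge2$ | $n^{-1/3}$ | $n^{-t/(3t-1)}$ |
| Scalar chain of order $p$, length $m\ge p+2$ | $n^{-1/(p+2)}$ | $n^{-1/(p+2-p/(m-1))}$ |
| Chain with all $d_k=2$, length $m\ge3$ | $n^{-1/4}\log n$ | $(\log n/n)^{1/4}$ |
| $t\times t$ grid directed right and down, all $d_k=3$, $t\ge2$ | at best $n^{-1/(3t+3)}$ | $n^{-1/9}$ |

For the last node of a scalar chain of order $p$, suppose some ancestor lies outside $B\cup\partial B$. The last such ancestor is followed by $p$ members of $\partial B$, so the ratio in (1) is not positive. Otherwise the ratio is $(p-s)/(m-1-s)$ with $s=|\partial B|$, which is largest at $s=0$. Hence $\theta_m=p/(m-1)$.

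Trees reduce to the case $p=1$. The grid has treewidth $t$, so making all parent sets fully connected creates a node with at least $t$ parents.

Bottlenecks matter as well as the number of ancestors. Let a scalar node have two scalar parents. If they end two disjoint scalar chains of length $t\ge2$, then $D_k=4-1/t$. If both are children of the last node of one such chain, then $D_k=7/2$ for every $t$.

## 6 Conclusion

The minimax risk of learning a Wasserstein-Lipschitz Bayesian network is determined by the node dimensions and by one cut problem per node. For scalar variables, the exponent can depend on ancestors arbitrarily far away. We have treated the graph as fixed, and the best dependence of the constants on its size remains open.

# Appendix

## A Coupling Properties and Standard Tools

**Lemma A.1.** *If $\mathbb E|X_j-X_j'|\le\Lambda\,\mathbb E|X_{\mathrm{pa}(j)}-X'_{\mathrm{pa}(j)}|+\eta_j$ for all $j$, with $\eta_j\ge0$, then $\mathbb E|X-X'|\le(1+\Lambda)^m\sum_j\eta_j$.*

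*Proof.* The partial sums $s_j=\sum_{i\le j}\mathbb E|X_i-X_i'|$ satisfy $s_j\le(1+\Lambda)s_{j-1}+\eta_j$. ∎

**Lemma A.2** (Assouad). *Let $(\mu_\sigma)$ be laws satisfying Assumption 3.1, indexed by sign vectors. Let $\mathrm{Ham}$ be a weighted Hamming distance of total weight one. Suppose that $n\chi^2(\mu_\sigma\|\mu_{\sigma'})\le1/2$ when $\sigma,\sigma'$ differ in one sign, and that $W(\mu_\sigma,\mu_{\sigma'})\ge\Delta$ when $\mathrm{Ham}(\sigma,\sigma')\ge1/8$. Then $R_n\ge\Delta/16$.*

*Proof.* Draw $\sigma$ uniformly, and let $\mu_{\hat\sigma}$ be a member nearest to the estimate. By Pinsker's inequality, neighboring $n$-sample laws are within total variation $1/2$. So each sign of $\hat\sigma$ is wrong with probability at least $1/4$, and $\mathrm{Ham}(\hat\sigma,\sigma)\ge1/8$ with probability at least $1/8$. On that event the error is at least $\Delta/2$. ∎

We also use four known results.

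**(T1) Empirical measures** (Fournier and Guillin, 2015). On $[0,1]^p$, the expected error of the empirical measure is $O(n^{-1/2})$, $O(n^{-1/2}\log n)$ or $O(n^{-1/p})$ for $p=1$, $p=2$ or $p\ge3$, respectively. In every case it is $O(n^{-1/(p+1)})$.

**(T2) Menger's theorem.** In a finite digraph, the maximum number of vertex-disjoint paths from one vertex set to another equals the minimum size of a vertex set meeting all such paths. One-vertex paths are allowed.

**(T3) Whitney extension** (see Johnson et al., 1986). A Lipschitz map from a closed subset of $\mathbb R^p$ to a normed space extends to $\mathbb R^p$, with values in the convex hull of its range and with its Lipschitz constant multiplied by at most $C(p)$. This applies to kernels, since $W$ comes from a norm.

**(T4) Lipschitz truncation** (Acerbi and Fusco, 1984). For $F\in C_c^\infty(\mathbb R^2)$ and $\lambda>0$, some $C\lambda$-Lipschitz function $F_\lambda$ agrees with $F$ wherever the Hardy–Littlewood maximal function $\mathcal M|\nabla F|$ is at most $\lambda$. By the $L^4$ maximal inequality,
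$$\|\nabla(F-F_\lambda)\|_2^2\le C\int_{\mathcal M|\nabla F|>\lambda}(\mathcal M|\nabla F|)^2\le C\lambda^{-2}\|\nabla F\|_4^4 .$$

## B Proofs

### B.1 Proof of Lemma 4.1

For grid points $x$, let $\bar K_k(x)$ be the rounding of $K_k(x)$. Rounding increases distances by at most $d_kh$, and distinct grid points are at least $h$ apart. Hence $\bar K_k$ is admissible. Coupling the nodes optimally one at a time and applying Lemma A.1 shows that the network $\bar\mu$ with these kernels satisfies $W(\bar\mu,\mu)\le Ch$.

Put $e_k=W(\nu\otimes\hat K_k,\nu\otimes\bar K_k)$. Let $\mu^{(k)}$ use the kernels $\hat K_1,\dots,\hat K_k,\bar K_{k+1},\dots,\bar K_m$. The marginals of $\mu^{(k)}$ and $\mu^{(k-1)}$ on $A\cup\{k\}$ are $\nu\otimes\hat K_k$ and $\nu\otimes\bar K_k$.

Couple these marginals optimally. Since $A\cup\{k\}$ is closed under taking parents, we can then generate the remaining nodes in order, coupling their common admissible kernels optimally. Lemma A.1 gives $W(\mu^{(k)},\mu^{(k-1)})\le Ce_k$. Summing, and repeating the argument on the subnetwork $A$, yields
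$$W(\hat\mu,\mu)\le C\Big(h+\sum_ke_k\Big),\qquad W(\nu,\mu_A)\le C\Big(h+\sum_{j\in A}e_j\Big).\tag{2}$$

By Step 3 of the estimator, $e_k\le2W(\nu\otimes\tilde K,\nu\otimes\bar K_k)$. By Lemma 3.1 and the convexity of $W$,
$$W(\nu\otimes K^\circ,\nu\otimes\bar K_k)\le\sum_{x,i}\pi(x,i)\,W(M_i,\bar K_k(x))\le L\,W\Big(\nu_P,\frac1n\sum_i\delta_{X^i_P}\Big)+d_kh .$$
Since $D_k\ge p+1$, (T1) bounds the expected distance from $\mu_P$ to its empirical measure by $Ch$. Together with (2), this gives
$$\mathbb Ee_k\le2\,\mathbb EN_k+C\Big(h+\sum_{j\in A}\mathbb Ee_j\Big).$$
Induction on $k$ and (2) complete the proof. ∎

### B.2 Proof of Lemma 4.2

We first bound weighted empirical processes. Extend a function $u$ on $[0,1]^d$ evenly and 2-periodically in each coordinate. Put $T_hu(y)=\mathbb E\,u(y+hg/\pi)$ with $g$ standard Gaussian, so that $\|T_hu-u\|_\infty\le Ch\,\mathrm{Lip}(u)$. Define
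$$\psi_1(a)=a,\qquad\psi_2(a)=\log(2+a/h),\qquad\psi_d(a)=h^{2-d}\quad(d\ge3).$$
These functions are nonnegative, concave and nondecreasing. In particular, $\psi_d(Ca)\le C\psi_d(a)$ for $C\ge1$.

**Lemma B.1.** *For each $\omega$ in a finite set, let $\zeta_{\omega,1},\dots,\zeta_{\omega,n}$ be independent random probability measures on $[0,1]^d$, and put $\xi_{\omega,i}(u)=\int T_hu\,d(\zeta_{\omega,i}-\mathbb E\zeta_{\omega,i})$. Let deterministic nonnegative weights satisfy*
$$\sum_\omega w(\omega,i)=\frac1n,\qquad w(\omega,i)\le\beta(\omega)\alpha(i).$$
*Let $a(\omega)\ge0$ have $\beta$-weighted average $\bar a$. Then*
$$\mathbb E\sup_{(u_\omega)}\sum_{\omega,i}w(\omega,i)\,\xi_{\omega,i}(u_\omega)\le C\sqrt{\frac{|\alpha|\,|\beta|\,\psi_d(\bar a)}n},$$
*where each $u_\omega$ ranges over the 2-Lipschitz functions with $\|u_\omega\|_\infty\le a(\omega)$.*

*Proof.* Fix $\omega$ with $a=a(\omega)>0$. Expand $u=\sum_\lambda\hat u_\lambda e_\lambda$ in the orthonormal cosine basis, indexed by $\lambda\in\mathbb N_0^d$. Parseval's identity for $u$ and $\nabla u$ gives $\sum_\lambda(\|\lambda\|_2^2+a^{-2})\hat u_\lambda^2\le C$.

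We have $T_he_\lambda=e^{-h^2\|\lambda\|_2^2/2}e_\lambda$ and $\|e_\lambda\|_\infty\le2^{d/2}$, and the constant term contributes nothing. By Cauchy–Schwarz and independence,
$$\mathbb E\sup_u\sum_iw(\omega,i)\xi_{\omega,i}(u)\le C\Big(\sum_iw(\omega,i)^2\Big)^{1/2}\Big(\sum_{\lambda\ne0}\frac{e^{-h^2\|\lambda\|_2^2}}{\|\lambda\|_2^2+a^{-2}}\Big)^{1/2}.$$
The last sum is at most $C\psi_d(a)$, as one sees by splitting it at $\|\lambda\|_2=1/a$ and $1/h$.

Now use $w^2\le\beta\alpha w$, sum over $\omega$, and apply Cauchy–Schwarz again. The total is at most
$$C\Big(\sum_\omega\beta(\omega)\psi_d(a(\omega))\Big)^{1/2}\Big(\sum_{\omega,i}\alpha(i)w(\omega,i)\Big)^{1/2}.$$
The first sum is at most $|\beta|\psi_d(\bar a)$ by Jensen's inequality. The second equals $|\alpha|/n$. ∎

*Proof of Lemma 4.2.* Condition on $(X_A^i)_{i\le n}$. Introduce auxiliary variables $X\sim\nu$ and $I\sim\pi(\cdot\mid X_P)$, so that $I$ is uniform on $\{1,\dots,n\}$. Write $\mathsf P,\mathsf E$ for probabilities and expectations over auxiliary variables only. Throughout, $I$ depends on the other auxiliary variables only through $X_P$. By duality,
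$$N_k=\sup_f\mathsf E\Big[f(X,Y_I)-\int f(X,y)\,M_I(dy)\Big],\tag{3}$$
where $f$ is 1-Lipschitz with $f(0)=0$, and hence bounded by $C$. With $\xi_i(u)=T_hu(Y_i)-\int T_hu\,dM_i$, we get
$$N_k\le Ch+\sup_f\mathsf E\,\xi_I(f(X,\cdot)).$$

For each $j\in A$ and each pair $z,z'$ of its parent values, fix an optimal coupling $\gamma_j(\cdot\mid z,z')$ of $\hat K_j(z)$ and $\hat K_j(z')$.

**Step 1: coarse copies.** Fix $B\subseteq A$, and put $S=\partial B$, $b=d(B)$, $s=d(S)$. We construct vectors $Z^r$ for $r=h,2h,\dots,1$, with $Z^h=X$, one node at a time.

- If $j\in B$, draw $X_j\sim\hat K_j(X_{\mathrm{pa}(j)})$ and set $Z_j^r=[X_j]_r$.
- If $j\notin B$, draw $(Z^r_j)_r$ so that each pair $(Z_j^r,Z_j^{2r})$ has law $\gamma_j(\cdot\mid Z^r_{\mathrm{pa}(j)},Z^{2r}_{\mathrm{pa}(j)})$. This is possible by gluing the couplings into a Markov chain in $r$.

Then $X\sim\nu$. Lemma A.1 gives $\mathsf E|Z^r-Z^{2r}|\le Cr$, and summing gives $\mathsf E|X-Z^r|\le Cr$.

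**Step 2: a product bound.** For $r<1$, define
$$\alpha_0(x_B,x_S)=\prod_{j\in B}\hat K_j(x_j\mid x_{\mathrm{pa}(j)}),$$
$$\beta_r(z,z')=\mathbf 1\{z_B=[z_B]_r,\ z_B'=[z_B]_{2r}\}\prod_{j\in A\setminus B}\gamma_j(z_j,z_j'\mid z_{\mathrm{pa}(j)},z'_{\mathrm{pa}(j)}).$$
The first is well defined because $\mathrm{pa}(B)\subseteq B\cup S$. We claim that
$$\mathsf P(Z^r=z,\ Z^{2r}=z',\ X_B=x_B,\ X_S=x_S)\le\beta_r(z,z')\,\alpha_0(x_B,x_S).$$
The event is empty unless the indicator equals one. Otherwise, reveal the nodes in order. Given any history consistent with the event, node $j$ is consistent with it with probability at most its factor on the right. This proves the claim.

Summing in reverse topological order, for fixed $x_S$ and fixed $z_B$ respectively, gives $|\alpha_0|=h^{-s}$ and $|\beta_r|=r^{-b}$. Since $P\subseteq B\cup S$, we can put $\alpha(i)=\sum_{x_B,x_S}\alpha_0(x_B,x_S)\pi(i\mid x_P)$. Then
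$$\mathsf P(Z^r=z,\ Z^{2r}=z',\ I=i)\le\beta_r(z,z')\,\alpha(i),\qquad|\alpha|=h^{-s}.\tag{4}$$

For each fixed $z_B$ on the $r$-grid, $\beta_r$ is a probability law. Under it, $B$ is held at $z_B$ and $[z_B]_{2r}$ in the two copies, and the other nodes are coupled optimally. By Lemma A.1, the $\beta_r$-average of $|z-z'|$ is at most $Cr$.

The same argument gives $\mathsf P(Z^1=z,I=i)\le\beta_1(z)\alpha(i)$, where $\beta_1(z)=\mathbf 1\{z_B=0\}\prod_{j\in A\setminus B}\hat K_j(z_j\mid z_{\mathrm{pa}(j)})$ has mass one.

**Step 3: chaining.** For dyadic $r_0\in[h,1]$, write
$$f(X,\cdot)=\big[f(X,\cdot)-f(Z^{r_0},\cdot)\big]+\sum_{r_0\le r<1}\big[f(Z^r,\cdot)-f(Z^{2r},\cdot)\big]+f(Z^1,\cdot).$$
We apply Lemma B.1 to each term, with $\zeta_{\omega,i}=\delta_{Y_i}$.

For the first term, let $\omega$ be the value $x$ of $X_P$, and take
$$u_x=\mathsf E[f(X,\cdot)-f(Z^{r_0},\cdot)\mid X_P=x],\qquad a(x)=\mathsf E\big[|X-Z^{r_0}|\mid X_P=x\big].$$
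The weights satisfy $\pi(x,i)\le\nu_P(x)\sum_{x'}\pi(i\mid x')$. The two factors have masses $1$ and $h^{-p}$, and $\bar a\le Cr_0$.

For the middle terms, use (4) with $\omega=(z,z')$ and $a(\omega)=|z-z'|$. For the last term, use $\beta_1$ and $a=C$. With $\psi=\psi_{d_k}$, we obtain
$$\mathbb EN_k\le Ch+\frac C{\sqrt n}\Big(\sqrt{h^{-p}\psi(r_0)}+\sum_{r_0\le r\le1}\sqrt{h^{-s}r^{-b}\psi(r)}\Big).\tag{5}$$

**Step 4: choosing the cut.** Note that $\log(2+1/h)\le C\log n$.

- If $k$ is a root, or $d_k\ge3$, or $d_k=2$ and $\theta_k<1$, take $B=\emptyset$ and $r_0=1$. The bracket in (5) equals $2\sqrt{h^{-p}\psi(1)}$, as required.
- If $d_k=2$ and $\theta_k=1$, take a maximizer $B$ and $r_0=h$. Then $s+b=p$ and $b\ge1$. The bracket is at most $Ch^{-p/2}\sum_{t\ge0}\sqrt{2^{-t}\log(2+2^t)}\le C\sqrt{h^{2-D_k}}$.
- If $d_k=1$ and some maximizer has $b\ge2$, take that maximizer and $r_0\asymp h^{\theta_k}$. The sum is geometric and $s+\theta_kb=p$. The bracket is at most $C\sqrt{h^{\theta_k-p}}=C\sqrt{h^{2-D_k}}$.

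**Step 5: scalar planar nodes.** This is the only remaining case. Let $j$ be the distinguished parent and $S=P\setminus\{j\}$.

For each value $v$ on the $h$-grid, let $Z^{(v)}$ be a copy of the fitted network on $A$ with node $j$ held at $v$. Couple consecutive copies through the fixed optimal couplings, gluing as in Step 1, and write $\omega=(Z^{(v)})_v$. All copies agree on the nodes before $j$. Given $\omega$, draw $V$ from $\hat K_j$ at their common parent value. Then $X=Z^{(V)}$ has law $\nu$.

Define the arclength
$$\tau_\omega(v)=\sum_{v'<v}|Z^{(v'+h)}-Z^{(v')}|.$$
By Lemma A.1, its largest value $\mathrm{len}(\omega)$ has mean at most $C$. The map $(\tau_\omega(v),y)\mapsto f(Z^{(v)},y)$ is 1-Lipschitz and bounded by $C$. Extend it to $\mathbb R\times[0,1]$ with the same bounds. For each integer $0\le e\le\mathrm{len}(\omega)$, let $u_{\omega,e}$ be its restriction to $[e,e+1]\times[0,1]$, translated to the unit square.

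Put $w(\omega,e,i)=\mathsf P(\omega,\ \lfloor\tau_\omega(V)\rfloor=e,\ I=i)$. Let $\zeta_{\omega,e,i}$ be the product of the law of $\tau_\omega(V)-e$, conditional on this event, with $\delta_{Y_i}$. The expectation in (3) equals
$$\sum_{\omega,e,i}w(\omega,e,i)\int u_{\omega,e}\,d(\zeta_{\omega,e,i}-\mathbb E\zeta_{\omega,e,i}).$$
Replacing every $u_{\omega,e}$ by $T_hu_{\omega,e}$ changes this by at most $Ch$. Since $\mathrm{pa}(j)\subseteq S$,
$$w(\omega,e,i)\le\mathsf P(\omega)\sum_{v,x_S}\hat K_j(v\mid x_{\mathrm{pa}(j)})\,\pi(i\mid v,x_S).$$
The first factor sums over $(\omega,e)$ to at most $1+\mathsf E\,\mathrm{len}\le C$. The second sums over $i$ to $h^{1-p}=h^{2-D_k}$. Lemma B.1 with $d=2$ gives $\mathbb EN_k\le Ch+C\sqrt{h^{2-D_k}\log n/n}$. ∎

### B.3 Proof of Lemma 4.3

For a root, take $\Omega$ to be a single point. Otherwise put $\theta=q_0/q$.

**Step 1: routing.** Form a digraph of *slots* $(i,l,t)$, with node $i\in A$, coordinate $l\le d_i$ and depth $1\le t\le q$. Draw an arc $(i,l,t)\to(i',l',t')$ when $i\in\mathrm{pa}(i')$ and $t\le t'$. The sources are the slots with $t\le q_0$, and the sinks are the $pq$ slots of $P$. We claim that the maximum number of vertex-disjoint source–sink paths is at least
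$$q\min_{B\subseteq A}\big(\theta\,d(B)+d(\partial B)\big).\tag{6}$$

Let $\mathcal C$ be a set of slots meeting every source–sink path. Let $\mathcal R$ be the set of slots from which some path avoiding $\mathcal C$ reaches a sink. It contains no source. Let $\tau_i$ be the largest depth of a slot of $i$ in $\mathcal R$, or $0$ if there is none, and put $\tau_k=q$. Let $\tau_i^+$ be the largest $\tau_{i'}$ over the children $i'\in A\cup\{k\}$ of $i$. Then $\tau_i\le\tau_i^+$.

A slot of $i$ with depth at most $\tau_i^+$ is a sink or has an arc into $\mathcal R$. It therefore lies in $\mathcal C\cup\mathcal R$. So $\mathcal C$ contains all slots of $i$ with depth in $(\tau_i,\tau_i^+]$. If $\tau_i>0$, then $\tau_i>q_0$, and $\mathcal C$ also contains all source slots of $i$.

Put $B_t=\{i\in A:\tau_i\ge t\}$, so that $\partial B_t=\{i\in A:\tau_i<t\le\tau_i^+\}$. Since $q_0\mathbf 1\{\tau_i>0\}\ge\theta\tau_i$,
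$$|\mathcal C|\ge\sum_{i\in A}d_i(\theta\tau_i+\tau_i^+-\tau_i)=\sum_{t=1}^q\big(\theta\,d(B_t)+d(\partial B_t)\big).$$
Now (T2) proves the claim. Stop each path at its first sink.

In case (a), the value (6) is $pq$ by the definition of $\theta_k$, so we obtain $pq$ paths.

In case (b), each maximizer of (1) gives the value $p-1+\theta$ inside the minimum, and $B=\emptyset$ gives $p$. Every other $B$ has $d(B)+d(\partial B)\ge p+1$ and $(1-\theta)d(B)\le1$, so it gives at least $p$. We therefore obtain $(p-1)q+q_0$ paths. None visits a slot of $j$ deeper than $q_0$, because such a slot is not a source and all its in-neighbors are sinks.

**Step 2: encoding.** Give each path an independent uniform digit in $\{0,\dots,M-1\}$, and let $\omega$ be the vector of these digits. This gives the stated sizes of $\Omega$. Let $\mathrm{dig}(i,l,t)$ be the digit of the path through a slot, or $0$ if there is no such path. For a small constant $\varepsilon\in(0,1)$, set
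$$X_{i,l}=\varepsilon^i\sum_{t=1}^q\mathrm{dig}(i,l,t)\,(2M)^{-t}.$$
In case (b), add $\varepsilon^jrU/4$ to $X_j$. All values lie in $[0,1]$.

Suppose two realizations of $X_{i,l}$ have digit differences $\Delta_t$. Then
$$|X_{i,l}-X'_{i,l}|\ge\frac{\varepsilon^i}4\max_t|\Delta_t|(2M)^{-t}.\tag{7}$$
Indeed, the maximum is attained at the first $t$ with $\Delta_t\ne0$. Before scaling by $\varepsilon^i$, the later digits contribute less than $(2M)^{-t}/2$. The term in $U$ contributes at most $r/4\le(2M)^{-t}/4$, since node $j$ uses only depths $t\le q_0$.

Every digit appears at a source, at depth at most $q_0$, and at a sink, at depth at most $q$. So (7) gives both separations.

Finally, $X_i$ is the sum of a fresh part, independent of all earlier nodes, and a part copied from its parents. Copies never move to a smaller depth, and parents have smaller indices. By (7), the copied part is a $4qd_i\varepsilon$-Lipschitz function on the support of $X_{\mathrm{pa}(i)}$. The kernel of node $i$ has the same Lipschitz constant there. For small $\varepsilon$, (T3) extends it to an $L$-Lipschitz kernel on the whole cube. ∎

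### B.4 Proof of Lemma 4.4

We first construct the perturbations used at planar nodes.

**Lemma B.2.** *There is an integer $H\ge2$ with the following property. For every integer $\ell\ge1$ and every $0<\delta\le cH^{-\ell}$, there are densities $g_\sigma(u,y)\ge1/2$ on $[0,1]^2$ with uniform $u$-marginal, and a weighted Hamming distance of total weight one, such that:*

1. *$W(g_\sigma(u,\cdot),g_{\sigma'}(u',\cdot))\le C\delta\sqrt\ell$ for all $\sigma,\sigma',u,u'$;*
2. *$W(g_\sigma(u,\cdot),g_\sigma(u',\cdot))\le C\delta H^\ell|u-u'|$;*
3. *$\chi^2(g_\sigma\|g_{\sigma'})\le C\delta^2$ when $\sigma,\sigma'$ differ in one sign;*
4. *$W(g_\sigma,g_{\sigma'})\ge c\delta\sqrt\ell$ when $\mathrm{Ham}(\sigma,\sigma')\ge1/16$.*

*Proof.* Fix a nonzero $\Phi\in C_c^\infty((0,1)^2)$ and put $\varphi=\partial_y\Phi$. Let $\mathcal D_l$ partition the unit square into squares of side $H^{-l}$. A subscript $Q$ denotes the copy of a function shrunk and translated to $Q$, with unchanged amplitude. Define
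$$V_\sigma=\delta\sum_{l=1}^\ell\sum_{Q\in\mathcal D_l}\sigma_Q\varphi_Q,\qquad g_\sigma=1+\partial_yV_\sigma ,$$
and give $\sigma_Q$ the weight $\mathrm{area}(Q)/\ell$.

We have $|\nabla V_\sigma|\le C\delta H^\ell$, so $g_\sigma\ge1/2$. The distribution function of $g_\sigma(u,\cdot)$ is $y+V_\sigma(u,y)$. On the line, $W$ is the $L^1$ distance between distribution functions, so property 2 follows. Property 3 holds because $\|\partial_y\varphi_Q\|_2$ does not depend on $Q$.

For coefficients $|\epsilon_Q|\le1$, put $G_l=\sum_{Q\in\mathcal D_l}\epsilon_Q(\nabla\Phi)_Q$. This field is bounded by $C$, is $CH^l$-Lipschitz, and has mean zero on each square of $\mathcal D_l$. For fixed $u$, its $y$-component $G_l^y$ also has mean zero on each grid interval of length $H^{-l}$. Hence
$$\Big|\int_0^1G_l^y(u,y)\,G_{l'}^y(u,y)\,dy\Big|\le CH^{-|l-l'|},\tag{8}$$
with $C$ independent of $H$. Taking $\epsilon=\sigma$ gives $\|V_\sigma(u,\cdot)\|_2\le C\delta\sqrt\ell$, which proves property 1.

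For property 4, take $\epsilon=(\sigma-\sigma')/2$ and $F=\sum_l\sum_{Q\in\mathcal D_l}\epsilon_QH^{-l}\Phi_Q$. Then $\nabla F=\sum_lG_l$ and $V_\sigma-V_{\sigma'}=2\delta\,\partial_yF$. By (8), for a large enough fixed $H$,
$$\|\partial_yF\|_2^2\ge\ell\,\|\varphi\|_2^2\,\mathrm{Ham}(\sigma,\sigma')-C\ell/H\ge c\ell .$$

Let $E_l$ denote averaging over the squares of $\mathcal D_l$. Then $G_l=\sum_{t\ge1}(E_{l+t}-E_{l+t-1})G_l$, and the $t$-th term is bounded by $CH^{1-t}$. For fixed $t$, these terms are martingale differences in $l$. Azuma's inequality and summation over $t$ give $\|\nabla F\|_4\le C\sqrt\ell$.

Apply (T4) with $\lambda$ a large constant times $\sqrt\ell$, so that $\|\nabla(F-F_\lambda)\|_2\le\frac12\|\partial_yF\|_2$. Duality and integration by parts give
$$C\lambda\,W(g_\sigma,g_{\sigma'})\ge\int F_\lambda\,(g_{\sigma'}-g_\sigma)=2\delta\int\partial_yF_\lambda\,\partial_yF\ge\delta\|\partial_yF\|_2^2\ge c\delta\ell .$$
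This proves property 4. ∎

*Proof of Lemma 4.4.* Set all nodes outside $A\cup\{k\}$ to zero, and use Lemma 4.3 on $A$. By (T3), it suffices to define $K_k$ on the support of $X_P$ with a small enough Lipschitz constant. Let $\Gamma=\{0,r,\dots,1-r\}^{d_k}$ and $N=|\Omega|\,|\Gamma|$. Below, $c_2$ is a small constant chosen after those of Lemma 4.3.

**Non-planar nodes.** Use Lemma 4.3(a), with $q_0/q=\theta_k$ if $d_k=1$ and with $q_0=q=1$ otherwise. Put $\eta=c_2h/r\le1/2$. Given $\omega$, for each $y\in\Gamma$ place the masses
$$\frac{1\pm\eta\,\sigma_{\omega,y}}{2|\Gamma|}$$
at $y$ and at $y+(r/2,0,\dots,0)$, respectively.

Any two such conditional laws are within distance $\eta r=c_2h$, while distinct parent values are $ch$ apart. So Assumption 3.1 holds for small $c_2$.

The atoms of the joint law are $cr$ apart. Therefore
$$W(\mu_\sigma,\mu_{\sigma'})\ge cr\,\mathrm{TV}(\mu_\sigma,\mu_{\sigma'})=cr\eta\,\mathrm{Ham}(\sigma,\sigma'),$$
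with uniform weights on the $N$ signs. Changing one sign gives
$$\chi^2\le C\eta^2/N\le Ch^{p+2}r^{d_k-2}=Ch^{D_k}.$$
Choose the smallest $M\ge2$ with $Cnh^{D_k}\le1/2$. Lemma A.2 gives $R_n\ge ch\ge cn^{-1/D_k}$.

**Planar nodes.** If $d_k=2$, use Lemma 4.3(a) with $q_0/q=\theta_k$. If $d_k=1$, use Lemma 4.3(b). In both cases $q_0<q$ and $N\asymp h^{2-D_k}r^{-2}$. For $M$ at least a suitable constant $M_0$, put
$$\ell=\lfloor\log_H(r/h)\rfloor\asymp\log(1/h),\qquad\delta=\frac{c_2h}{r\sqrt\ell}.$$
Then $\delta H^\ell\le c_2$, so Lemma B.2 applies. Give each pair $(\omega,y)\in\Omega\times\Gamma$ its own sign vector $\sigma^{\omega,y}$.

To generate $X_k$, draw $y$ uniformly from $\Gamma$ and put $X_k=y+(r/2)Y$. Here $Y\sim g_{\sigma^{\omega,y}}$ if $d_k=2$, and $Y\sim g_{\sigma^{\omega,y}}(U,\cdot)$ if $d_k=1$.

By property 1, conditional laws for different $\omega$ are within distance $Cr\delta\sqrt\ell=Cc_2h$. If $d_k=1$ and $\omega$ is fixed, property 2 bounds the distance by $Cc_2r|U-U'|$, while the parents are $c_1r|U-U'|$ apart. So Assumption 3.1 holds for small $c_2$.

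The joint law is a uniform mixture of $N$ blocks. Each block is an affine copy of one of the densities, on a rectangle with sides of order $r$, and distinct blocks are $cr$ apart.

To compare two such laws, take for each block an optimal dual potential on the unit square that vanishes at the origin. Transfer it to the block and multiply it by $r$. The resulting function is $C$-Lipschitz on each block and bounded by $Cr$, so it is $C$-Lipschitz on the union of the blocks. Hence
$$W(\mu_\sigma,\mu_{\sigma'})\ge\frac{cr}N\sum_{\omega,y}W\big(g_{\sigma^{\omega,y}},g_{\sigma'^{\,\omega,y}}\big).$$

Let $\mathrm{Ham}$ be the average of the blocks' Hamming distances. If it is at least $1/8$, then at least a fraction $1/16$ of the blocks have distance at least $1/16$. Property 4 then gives $W(\mu_\sigma,\mu_{\sigma'})\ge cr\delta\sqrt\ell\ge ch$. By property 3, changing one sign gives
$$\chi^2\le C\delta^2/N\le Ch^{D_k}/\log(1/h).$$
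Choose the smallest $M\ge M_0$ for which the right side is at most $1/(2n)$. Then $h\asymp(\log n/n)^{1/D_k}$, and Lemma A.2 gives $R_n\ge ch$. ∎
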